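\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{construction}{The random checkerboard}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\om}{\omega_\varepsilon^n}
\newcommand{\dd}{\,\mathrm{d}}

\title{Geodesics on random checkerboards of the flat torus:\\ a short proof by sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

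\begin{document}

\maketitle

\begin{abstract}
Divide the flat torus $\T^d$ into $n^d$ equal cubes, and let $\om$ be the set obtained by keeping each cube independently with probability $\eps$. Let $\ell^T(\om)$ be the least proportion of the time interval $[0,T]$ that a geodesic spends in $\om$. This quantity arises in the observability of the wave equation. Gohier proved, after Humbert, Privat and Tr\'elat for $d=2$, that for each fixed $T>0$ it converges in probability to $\eps$ as $n\to+\infty$. We give a one-page proof, valid in every dimension. The time average along a geodesic is an exact mixture of averages over equally spaced points. These points produce only polynomially many sequences of cubes, and Hoeffding's inequality applies to each sequence. The proof also shows that a deviation of fixed size has exponentially small probability in $n$, simultaneously for all $T$ above a fixed positive time.
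\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Let $M$ be a closed Riemannian manifold and let $\Gamma$ be the set of its unit-speed geodesics. For a Borel set $\omega\subset M$, with indicator function $\chi_\omega$, and for $T>0$, put
\[
m_\g^T(\omega)=\frac1T\int_0^T\chi_\omega(\g(t))\dd t,
\qquad
\ell^T(\omega)=\inf_{\g\in\Gamma}m_\g^T(\omega).
\]
For open $\omega$, the inequality $\ell^T(\omega)>0$ is the Geometric Control Condition. It guarantees that the energy of a wave on $M$ is controlled by what is observed on $(0,T)\times\omega$; see \cite{RT}, and \cite{BLR} for manifolds with boundary. The value of $\ell^T$ also matters, since it enters the large-time asymptotics of the observability constant \cite{HPT19}.

From now on $M=\T^d=\R^d/\Z^d$ with $d\geqslant1$. The geodesics are the curves $\g(t)=x+tv$ modulo $\Z^d$, where $x,v\in\R^d$ and $|v|=1$.

\subsection*{Origin of the model}

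Averaging $m_\g^T(\omega)$ over the starting point $x$ gives $\ell^T(\omega)\leqslant|\omega|$, and one may ask which sets come close to equality. H\'ebrard and Humbert \cite{HH} studied the computation of the large-time quantity for finite unions of squares. Humbert, Privat and Tr\'elat \cite{HPT22} chose the squares at random, and showed that a fine random checkerboard of $\T^2$ is nearly optimal. Gohier \cite{G} extended their theorem to all dimensions. Our purpose is to give a simpler proof of this extension.

\subsection*{Presentation of the model}

For an integer $n\geqslant1$, the \emph{cells} of $\T^d$ are the closed cubes
\[
c_z=\tfrac1n\big(z+[0,1]^d\big),\qquad z\in(\Z/n\Z)^d .
\]

\begin{construction}
Fix $\eps\in[0,1]$, and let $(X_z)_{z\in(\Z/n\Z)^d}$ be independent Bernoulli variables of parameter $\eps$. The cell $c_z$ is black if $X_z=1$ and white otherwise. The set $\om$ is the union of the black cells.
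\end{construction}

For each $n$ the probability space is finite, so every event below is measurable.

\subsection*{Main result}

\begin{theorem}[{\cite[Theorem 1.7]{G}; \cite{HPT22} for $d=2$}]\label{th}
For all $d\geqslant1$, $T>0$, $\eps\in[0,1]$ and $\delta>0$,
\[
\lim_{n\to+\infty}\P\big(|\ell^T(\om)-\eps|\geqslant\delta\big)=0 .
\]
\end{theorem}

We prove the following explicit form of the theorem. Theorem \ref{th} follows from it by taking $\tau=\min(T,\frac14)$.

\begin{theorem}\label{quant}
Let $d\geqslant1$, $\eps\in[0,1]$, $0<\tau\leqslant\frac14$ and $n\geqslant\sqrt d/\tau$. Put $N=\lfloor \tau n/\sqrt d\rfloor$. Then, for every $\delta>0$,
\[
\P\Big(\sup_{T\geqslant\tau}|\ell^T(\om)-\eps|\geqslant\delta\Big)\leqslant 2\,n^{7d}\,e^{-2N\delta^2}.
\]
\end{theorem}

\begin{remark}
The estimate in \cite{G} is a polynomial in $n$ times $e^{-c\sqrt n}$. For fixed $d,\tau,\delta$, the one above is $O(e^{-cn})$ with $c>0$. This order in the exponent is optimal when $0<\delta\leqslant\eps<1$. Indeed, a given row of $n$ cells is white with probability $(1-\eps)^n$, and the geodesic through their centres then avoids $\om$.
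\end{remark}

The function $T\mapsto T\ell^T(\om)$ is nonnegative and superadditive, so $\ell^T(\om)$ has a limit as $T\to+\infty$ by Fekete's lemma. Since Theorem \ref{quant} is uniform in $T\geqslant\tau$, it also gives \cite[Corollary 1.9]{G}:

\begin{corollary}
For $d\geqslant1$ and $\eps\in[0,1]$, the random variable $\lim_{T\to+\infty}\ell^T(\om)$ converges in probability to $\eps$ as $n\to+\infty$.
\end{corollary}

\section{Outline of the proof}

The only result that the proof borrows is Hoeffding's inequality, in the binomial case.

\begin{proposition}[{\cite[Theorem 1]{H}}]\label{hoeffding}
If $Y_0,\dots,Y_{N-1}$ are independent Bernoulli variables of parameter $\eps$, then for every $\delta>0$,
\[
\P\bigg(\Big|\frac1N\sum_{k=0}^{N-1}Y_k-\eps\Big|\geqslant\delta\bigg)\leqslant2e^{-2N\delta^2}.
\]
\end{proposition}

\subsection{Sketch of the proof}

We look at a short geodesic only at $N$ equally spaced times, and call the resulting list of cells a \emph{pattern}.

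\begin{enumerate}
\item There are at most $n^{7d}$ patterns, because each coordinate of a pattern is determined by two integers of polynomial size (Lemma \ref{count}).
\item The spacing is at least the diameter of a cell, so the $N$ cells of a pattern are distinct. Proposition \ref{hoeffding} and a union bound then show that, with high probability, the proportion of black cells in every pattern is close to $\eps$.
\item Sliding the $N$ points by one step sweeps out the geodesic exactly once (Figure \ref{fig}). The time average along the geodesic is therefore an average of these proportions (Lemma \ref{average}).
\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7]
\foreach \i/\j in {0/0,2/1,4/2,6/2,8/3}{\fill[blue!20] (\i,\j) rectangle ++(1,1);}
\foreach \i/\j in {1/0,3/1,5/2,7/3,9/4}{\fill[orange!30] (\i,\j) rectangle ++(1,1);}
\draw[gray] (0,0) grid (10,5);
\draw[thick] (0,0.4)--(10,4.4) node[right]{$\g$};
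\foreach \x in {0.3,2.3,4.3,6.3,8.3}{\fill[blue] (\x,{0.4+0.4*\x}) circle (0.11);}
\foreach \x in {1.3,3.3,5.3,7.3,9.3}{\fill[orange] (\x,{0.4+0.4*\x}) circle (0.11);}
\end{tikzpicture}
\caption{Two of the patterns read along one geodesic, with $d=2$ and $N=5$.}\label{fig}
\end{figure}

\subsection{Comparison with earlier proofs}

The proof in \cite{HPT22} reduces the problem to geodesics through two vertices of the planar grid. The obstacles to doing this in higher dimensions are explained in \cite[Section 3.2]{G}. Gohier instead groups geodesics by the full list of cells they cross, and shows that there are polynomially many groups. The time spent in each cell still varies within a group. Controlling this variation requires estimates on crossing times, a distinction between rarely and frequently crossed families of hyperplanes, and further large deviation bounds. A continuity argument then covers the geodesics that meet edges.

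A close planar result was obtained earlier by Kolountzakis \cite[Theorem 3]{K}. For a fair random colouring of an $n\times n$ board of unit squares, he shows that with high probability the black and white lengths of every segment differ by $O(\sqrt{n\log n})$. His short argument approximates each segment by one from a fine net, and treats the segments that are nearly parallel to an axis separately.

All these proofs take a union bound over a family of polynomial size, and so does ours. The simplification is that the reduction to this family is an identity. We never compare two geodesics, so there is no approximation error to estimate and no exceptional direction. The ingredients themselves are classical. The identity \eqref{identity} is the principle of systematic sampling. That a digitized segment is determined by its least squares line, or equivalently by two moments, is due to Melter, Stojmenovi\'c and \v Zuni\'c \cite{MSZ}, and we prove it by the argument that Chow \cite{C} used for threshold functions. Long geodesics are cut into short ones as in \cite[Lemma 4.1]{G}.

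\section{Proof of Theorem \ref{quant}}

Fix $d,\eps,\tau,n,N$ as in the statement, and note that $1\leqslant N\leqslant n$. Integer parts of vectors are taken coordinate by coordinate. A \emph{pattern} is a sequence $(z_0,\dots,z_{N-1})$ of pairwise distinct elements of $(\Z/n\Z)^d$ of the form
\begin{equation}\label{pattern}
z_k=\lfloor a+kb\rfloor \bmod n,\qquad a,b\in\R^d .
\end{equation}
The set $\cP$ of patterns is not random, and it is nonempty (take $a=0$ and $b=(1,0,\dots,0)$). Put
\[
\Delta=\max_{(z_k)\in\cP}\Big|\frac1N\sum_{k=0}^{N-1}X_{z_k}-\eps\Big| .
\]

\subsection{Number of patterns}

\begin{lemma}\label{count}
We have $\#\cP\leqslant n^{7d}$.
\end{lemma}

\begin{proof}
Working coordinate by coordinate, it suffices to show that for $d=1$ there are at most $n^7$ sequences \eqref{pattern}, with distinct terms or not. We may reduce $a$ and $b$ modulo $n$ and assume that $a,b\in[0,n)$. The integers $u_k=\lfloor a+kb\rfloor$, $0\leqslant k<N$, then lie in $[0,n^2)$. Hence
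\[
0\leqslant\sum_k u_k<n^3,\qquad 0\leqslant\sum_k k\,u_k<n^4,
\]
and this pair of sums takes at most $n^7$ values.

The pair determines the sequence $(u_k)$. Indeed, if $u'_k=\lfloor a'+kb'\rfloor$ gives the same two sums, then
\[
\sum_k(u_k-u'_k)\big((a+kb)-(a'+kb')\big)
=(a-a')\sum_k(u_k-u_k')+(b-b')\sum_k k(u_k-u_k')=0 .
\]
The integer part is nondecreasing, so each term on the left is nonnegative, and it is positive if $u_k\neq u'_k$. Therefore $u_k=u'_k$ for all $k$.
\end{proof}

\subsection{Averaging along a geodesic}

For $y\in\T^d$, put $z(y)=\lfloor ny\rfloor\bmod n$ and $f(y)=X_{z(y)}$. Thus $f$ is the indicator function of the checkerboard drawn with half-open cells. Two points with the same index $z(y)$ are at distance strictly less than $\sqrt d/n$.

\begin{lemma}\label{average}
For every $\g\in\Gamma$ and every $T\geqslant\tau$,
\[
\Big|\frac1T\int_0^Tf(\g(t))\dd t-\eps\Big|\leqslant\Delta .
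\]
\end{lemma}

\begin{proof}
If $T>\frac12$, the interval $[0,T]$ splits into $\lceil2T\rceil$ equal intervals whose length lies in $[\frac14,\frac12]$, and the average over $[0,T]$ is the mean of the averages over these intervals. Since $\Gamma$ is invariant under time shifts, we may therefore assume that $\tau\leqslant T\leqslant\frac12$.

Write $\g(t)=x+tv$, and set $h=T/N\geqslant\sqrt d/n$. Then
\begin{equation}\label{identity}
\frac1T\int_0^Tf(\g(t))\dd t=\frac1h\int_0^h\bigg(\frac1N\sum_{k=0}^{N-1}X_{z(\g(s+kh))}\bigg)\dd s .
\end{equation}
Fix $s$. The indices $z(\g(s+kh))$ have the form \eqref{pattern}, with $a=n(x+sv)$ and $b=nhv$. A vector of norm at most $\frac12$ is a shortest vector in its class modulo $\Z^d$. So, for $0\leqslant j<k<N$, the distance in $\T^d$ between $\g(s+jh)$ and $\g(s+kh)$ is $(k-j)h\geqslant\sqrt d/n$. The $N$ indices are thus distinct, and they form a pattern. Consequently, the integrand on the right of \eqref{identity} lies in $[\eps-\Delta,\eps+\Delta]$ for every $s$.
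\end{proof}

\subsection{Conclusion}

Let $T\geqslant\tau$. A point $y$ always belongs to the cell $c_{z(y)}$, and it belongs to no other cell unless it lies on a hyperplane of the grid. Hence $\chi_{\om}\geqslant f$ everywhere, with equality off these hyperplanes. Lemma \ref{average} now gives two bounds.

\begin{enumerate}[label=(\roman*)]
\item We have $\ell^T(\om)\leqslant\eps+\Delta$. Indeed, a geodesic $\g$ with direction $(1,\dots,1)/\sqrt d$ meets the hyperplanes at finitely many times in $[0,T]$, so $m_\g^T(\om)\leqslant\eps+\Delta$.
\item We have $\ell^T(\om)\geqslant\eps-\Delta$. Indeed, $\chi_{\om}\geqslant f$ gives $m_\g^T(\om)\geqslant\eps-\Delta$ for every $\g\in\Gamma$.
\end{enumerate}

For each pattern, the variables $X_{z_0},\dots,X_{z_{N-1}}$ are independent, because their indices are distinct. By Proposition \ref{hoeffding}, a union bound and Lemma \ref{count},
\[
\P\Big(\sup_{T\geqslant\tau}|\ell^T(\om)-\eps|\geqslant\delta\Big)
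\leqslant\P(\Delta\geqslant\delta)
\leqslant\#\cP\cdot2e^{-2N\delta^2}
\leqslant2\,n^{7d}\,e^{-2N\delta^2}.
\]
This proves Theorem \ref{quant}, and with it Theorem \ref{th}. \qed

\end{document}
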